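# Served Neat: A Dichotomy for Differential Privacy Under Exact Marginal Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation swapping satisfies differential privacy (DP) subject to the two marginal tables that it leaves invariant. We determine which other families of tables can take their place. Fix the variables and the invariant tables, and impose no edit constraints. Call a variable large if its number of categories may grow with the number $n$ of records, and small otherwise. A separation condition sorts all such designs into *tame* and *wild*.

For a tame design, any DP synthetic data set can be repaired in polynomial time to match the invariants. The repair costs no further budget subject to the invariants, and only a constant factor in Hamming error. On each universe, zero-concentrated DP subject to the invariants converts to ordinary zero-concentrated DP at a bounded rate. There are also private swaps that can be followed by any DP perturbation at a proportional cost in budget.

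For a wild design whose small variables have enough categories, the last two statements are false. Under a nonuniform hardness assumption for finding cliques, so is the first. For infinitely many $n$, every polynomial-time method that outputs invariant-preserving microdata almost always returns the confidential file itself on some very large universe. Its budget there is $\Omega(\log n)$, and this order is attainable. Three variables suffice.

Under a lattice assumption, the same collapse occurs for a natural family of invariants on uniformly random data with $n^\gamma$ binary attributes, $0<\gamma<1$. There the best pure DP budget of an efficient method lies between $(1-\gamma-o(1))\ln n$ and $\ln(4n)$.

## Media Summary

Statistical agencies often want to publish a protected file of individual records in which certain tables are exactly right. This article gives a test for whether a proposed list of tables is a sound choice. If the list passes, the tables can be restored after the data are protected. If it fails, then under a widely believed assumption about computation there are data sets that no fast method can protect. Such a method ends up publishing the original records, although many other files would have matched the same tables.

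## 1. Motivations and Contributions

### 1.1. Choosing the Invariants Before the Method

An invariant is a statistic that a data release must reproduce exactly. Bailie, Gong, and Meng (2025) incorporate invariants into DP by comparing only data sets that agree on them. They prove that their Permutation Swapping Algorithm (PSA) satisfies pure DP in this sense, with a budget logarithmic in the size of the largest stratum. They also prove that the Census Bureau's TopDown Algorithm satisfies zero-concentrated DP (zCDP) in this sense.

Their discussion raises three questions. First, swapping dictates its own invariants, so can an agency instead name the invariants and obtain a private method to match? Second, what guarantee results when swapping is chained with a further perturbation? Third, can invariants be exchanged for budget, so that guarantees with and without them become comparable? The third is pursued further in Bailie, Gong, and Meng (2026).

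The first question goes back to Dalenius and Reiss (1982), who wanted swaps that preserve all margins of a given order. Finding a data set with prescribed margins is NP-hard in general (Irving & Jerrum, 1994). This obstructs methods that take noisy measurements and then solve for consistent microdata. It does not obviously obstruct swapping, which starts from the confidential data and so already holds one solution.

### 1.2. Main Contributions

We give a precise version of each question for invariants that are marginal tables on a fixed set of variables, without edit constraints. One combinatorial condition, tameness, answers all three (Theorem 1). The second and third answers are unconditional, while the negative half of the first uses a complexity assumption.

For tame designs, we construct a repair algorithm that is accurate, efficient, and Lipschitz in both the data and the invariants (Section 3). All our positive results follow from it.

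For wild designs with enough categories, we show that no bounded rate exists for chaining or for converting zCDP budgets (Section 4.2). Assuming that cliques are hard to find, we also show that holding a solution does not help. On some universes, every efficient swap almost always returns its input (Section 4.3). The usual hardness results for private synthetic data concern exponentially many possible records. Ours needs only three variables and $3n^2$ possible records, and it asks for no accuracy beyond the invariants.

Finally, under a lattice assumption, we show that this failure can affect typical data when the number of attributes grows (Section 5).

Appendix A discusses related work and the origins of our techniques. The longer proofs are in Appendices B–F.

## 2. Marginal Invariants and Differential Privacy

### 2.1. Designs, Universes, and Swaps

A *design* consists of a finite set $V$ of variables, a subset $L$ of *large* variables, and a nonempty family $\Delta$ of subsets of $V$ whose union is $V$. Members of $\Delta$ are called *tables*, and the variables in $S=V\setminus L$ are *small*.

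An *$s$-format* specifies a number $n$ of records and a set of categories for each variable. Small variables have at most $s$ categories and large variables at most $n$. Its domain $\mathcal X$ consists of all multisets of $n$ records, with every combination of categories allowed. We regard the design and $s$ as fixed while $n$ grows.

We identify a data set $x$ with its contingency table and write $x_F$ for its margin on $F\subseteq V$. The Hamming distance is $d(x,x')=\frac12\|x-x'\|_1$. The invariants and the *universe* of $x$ are
$$c(x)=(x_F)_{F\in\Delta},\qquad \mathcal D(x)=\{x'\in\mathcal X:c(x')=c(x)\}.$$

**Definition 1.** Let $\mathsf P_x$ be the output distribution of a mechanism $T$ on input $x$. Then $T$ is *$\varepsilon$-DP subject to $c$* if
$$\mathsf P_x(E)\le e^{\varepsilon d(x,x')}\,\mathsf P_{x'}(E)$$
for all events $E$ and all $x,x'$ in a common universe. It is *$\rho$-zCDP subject to $c$* if, for all such $x,x'$ and all $\alpha>1$, the Rényi divergence satisfies
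$$D_\alpha(\mathsf P_x\|\mathsf P_{x'})\le\alpha\rho^2d(x,x')^2.$$
Either guarantee is *ordinary* if it holds for all $x,x'\in\mathcal X$.

These are the flavors of Dwork et al. (2006) and Bun and Steinke (2016), in the form and parametrization of Bailie et al. (2025). We report one budget for all universes of a format.

**Definition 2.** A *swap* is a mechanism whose output on $x$ always lies in $\mathcal D(x)$. It is *efficient* if one algorithm implements it for all $s$-formats in expected time polynomial in $n$.

Every variable lies in a table, so a swap permutes the values within each column of the data. Every method that releases invariant-preserving microdata is a swap, however it is computed. If running time is ignored, a swap with budget zero always exists: output the lexicographically first member of the universe.

### 2.2. Tame and Wild Designs

Let $\Gamma$ be the graph on $V$ that joins two variables when some table contains both. For tables $P$ and $Q$, a *$P$–$Q$ path* is a path of $\Gamma$ that starts in $P$ and ends in $Q$. It may consist of one vertex.

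**Definition 3.** A design is *wild* if there are adjacent large variables $u,v$ and tables $P\ni u$, $Q\ni v$ such that every table containing both $u$ and $v$ is disjoint from some $P$–$Q$ path. Otherwise it is *tame*.

**Example 1.** Decomposable designs, including the PSA's two tables, are tame. Take $P\ni u$, $Q\ni v$, and $F\ni u,v$. Their median in a junction tree contains $u$ and $v$ and meets every $P$–$Q$ path.

**Example 2.** Suppose the large variables are nested geographies, and a table that contains one level also contains all coarser levels. Then $P$ or $Q$ itself contains both $u$ and $v$. The design is therefore tame, whatever cycles the demographic variables form.

**Example 3.** Let home and workplace be large and age group small. The tables home $\times$ workplace, home $\times$ age, and workplace $\times$ age form a wild design, because the one-vertex path at age avoids the first table.

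### 2.3. The Dichotomy

**Theorem 1.** *The following properties of a design are equivalent.*

*(a) It is tame.*

*(b) (Conversion.) For every $s$ there is a $K$ such that the following holds in every $s$-format. If $T$ is $\rho$-zCDP subject to $c$ and $\mathcal D$ is a universe, then some ordinary $K\rho$-zCDP mechanism has the same output distributions as $T$ on $\mathcal D$.*

*(c) (Chaining.) For every $s$ there is a $K$ such that every $s$-format has a swap $T$ with two properties. It has a finite pure DP budget subject to $c$, and $T'\circ T$ is ordinary $K\varepsilon'$-DP whenever $T'$ is ordinary $\varepsilon'$-DP.*

*These properties imply the next one, and they are equivalent to it under Assumption 1 of Section 4.3.*

*(d) (Computation.) For every $s$ there is an efficient swap whose pure DP budget subject to $c$ is $o(\log n)$.*

Corollary 1 shows that (a) implies the rest. Theorems 3 and 4 give the converses.

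## 3. Tame Invariants Can Be Restored

**Theorem 2.** *Fix a tame design and $s$. There is an efficient randomized algorithm $R$, taking invariants $c(x)$ and an arbitrary data set $y\in\mathcal X$, such that:*

*(i) $R(c(x),y)\in\mathcal D(x)$ always;*

*(ii) $d(R(c(x),y),x)\le C\,d(x,y)$ always, where $C$ depends only on $|V|$;*

*(iii) $R(c(x),y)$ and $R(c(x'),y')$ can be coupled so that their distance is always at most $K[d(x,x')+d(y,y')]$, where $K$ depends only on the design and $s$.*

The proof is in Appendix B. It cuts the design along invariant margins until the large variables of each piece are arranged in a forest. Each piece is repaired by an integer program whose optimum moves little when its inputs move little. The pieces are then joined, keeping records of $y$ that both sides accept and pairing the remainder at random.

**Corollary 1.** *Let the design be tame and let $T_0$ be a mechanism with output in $\mathcal X$. Then $T(x)=R(c(x),T_0(x))$ is a swap. Every pure DP or zCDP budget of $T_0$ is a budget of $T$ subject to $c$, and $d(T(x),x)\le C\,d(T_0(x),x)$. Moreover, properties (b), (c), and (d) hold.*

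*Proof.* Within a universe, $R$ is a fixed postprocessing of $T_0$. Together with (i) and (ii), this gives the first assertions.

Now let $T_0$ replace each record, independently with probability $\theta$, by a uniformly random record. Taking $\theta$ near one gives any desired positive budget, which proves (d). The outputs of $T_0$ on $x$ and $x'$ can be coupled within distance $d(x,x')$. By (iii), those of $T$ can be coupled within $2Kd(x,x')$. Averaging the DP inequality for $T'$ over this coupling proves (c).

For (b), let $T$ be any mechanism that is $\rho$-zCDP subject to $c$, and let $c_0$ be the invariants of $\mathcal D$. Put $T_{\mathcal D}(y)=T(R(c_0,y))$. By (ii), it agrees with $T$ on $\mathcal D$. By (i), (iii), and the joint convexity of $\exp[(\alpha-1)D_\alpha]$, it is ordinary $K\rho$-zCDP. ∎

**Remark 1.** Property (b) lets invariants be exchanged for budget. First release $c(x)$ with integer noise at an ordinary zCDP budget $\rho_0$. If the result is the invariant vector of a universe $\mathcal D$, run $T_{\mathcal D}$, and otherwise stop. By composition, this procedure is ordinary zCDP with squared budget $\rho_0^2+K^2\rho^2$. Conditional on the noise being zero, its output is distributed as $(c(x),T(x))$.

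## 4. What Goes Wrong With Wild Invariants?

### 4.1. Wild Designs Encode Arbitrary Equations

Every negative result in this section comes from one construction, proved in Appendix C.

**Proposition 1.** *Fix a wild design and $s\ge3^{|\Delta|}$. There is a constant $\lambda\ge6$ with the following property. Let $B$ be an integer matrix with $q$ columns and no zero row or column, and let $g_j$ be the $\ell_1$ norm of column $j$. Then some $s$-format with $n=\lambda\sum_jg_j$ contains data sets $x(\xi)$, $\xi\in\{0,1\}^q$, such that*
$$\mathcal D(x(\xi))=\{x(\xi'):B\xi'=B\xi\},\qquad d(x(\xi),x(\xi'))=\lambda\sum_jg_j|\xi_j-\xi_j'|.$$
*Given $B$, the map $\xi\mapsto x(\xi)$ and its inverse are computable in time polynomial in $n$.*

For Example 3, the construction needs only three age groups.

### 4.2. Conversion and Chaining Fail

**Theorem 3.** *For a wild design and $s\ge3^{|\Delta|}$, no finite $K$ satisfies property (b), and no finite $K$ satisfies property (c).*

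The proof, in Appendix D, uses no complexity assumption. Its counterexamples take $\rho$ small in (b) and $\varepsilon'$ large in (c).

The failure of conversion depends on the flavor. A pure DP mechanism always extends from a universe to the whole domain at twice its budget (Borgs et al., 2018). For zCDP, the flavor of the 2020 Census, a bounded rate exists exactly for tame designs.

### 4.3. Efficient Swaps Publish the Confidential Data

**Assumption 1.** For every $a$ there is a $k$ such that Boolean circuits of size $O(N^a)$ cannot decide whether an $N$-vertex graph has a $k$-clique.

This is a nonuniform form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the nonuniform exponential time hypothesis by the reduction of Chen et al. (2006).

**Theorem 4.** *Suppose Assumption 1 holds. Fix a wild design, $s\ge3^{|\Delta|}$, an efficient swap $T$, and $\gamma>0$. There is a constant $\kappa$ such that, for infinitely many $n$, some $s$-format has a universe $\{x_\beta:\beta\in\{0,1\}^m\}$ with*
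$$m\ge n^{1-\gamma},\qquad d(x_\beta,x_{\beta'})=\kappa\|\beta-\beta'\|_1,\qquad \Pr[T(x_\beta)\ne x_\beta]\le\frac1n,$$
*where $\beta$ is uniform. On this universe, the budgets of $T$ satisfy*
$$\varepsilon\ge(1-o(1))\frac{\ln n}{\kappa},\qquad \rho^2\ge(1-o(1))\frac{\ln n}{\kappa^2}.$$

The invariants leave $m$ bits undetermined, and each bit concerns only $\kappa$ records. The swap nevertheless discloses all of them. The proof, in Appendix E, attaches two graphs to each bit. A data set exhibits the clique of one graph, so changing the bit requires finding the clique of the other.

The logarithmic order is attained by a method that offers almost no protection.

**Proposition 2.** *For every design and $s$, some efficient swap has $\varepsilon=O(\log n)$ and $\rho^2=O(\log n)$ subject to $c$, and returns every input unchanged with probability at least $1-1/n$.*

*Proof.* Let $J\le\max(n,s)^{|V|}$ be the number of possible records. Replace each record independently, with probability $\theta=1/(2n^2)$, by a uniform one, and call the resulting distribution $\mathsf Q_x$. Release the result if it lies in $\mathcal D(x)$, and release $x$ otherwise.

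We have $\mathsf Q_x(x)\ge1-1/(2n)$, so $\mathsf Q_x(z)\le\mathsf P_x(z)\le2\mathsf Q_x(z)$ for $z\in\mathcal D(x)$. Also $\mathsf Q_x(z)\le(J/\theta)^{d(x,x')}\mathsf Q_{x'}(z)$. Hence $\varepsilon=\ln(2J/\theta)$ is a valid budget. So is $\rho^2=\varepsilon$, since $D_\alpha\le\varepsilon d\le\alpha\varepsilon d^2$. ∎

## 5. What if the Data Are Typical?

The universes of Theorem 4 are built to be hard. When there are many attributes, random data are already hard.

Fix $0<\gamma<1$. Let each record have $h=\lceil n^\gamma\rceil$ binary attributes and a binary region. As in swapping, keep the joint table of the attributes invariant. In addition, keep each of the $h$ two-way tables of region by attribute invariant. Given the attributes, these invariants reveal at most $(h+1)\log_2(n+1)$ bits about the $n$ regions.

**Assumption 2.** Let $q=2^{\lceil3\log_2n\rceil}$ and $k=\lfloor n^\gamma/\log_2q\rfloor$. Given a uniform $A\in\mathbb Z_q^{k\times n}$, no polynomial-time algorithm finds a nonzero $z\in\{0,\pm1\}^n$ with $Az\equiv0\pmod q$, except with probability $n^{-\omega(1)}$.

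This is the short integer solution assumption. It follows from the worst-case hardness of approximating lattice problems within polynomial factors (Ajtai, 1996; Micciancio & Regev, 2007).

**Theorem 5.** *Under Assumption 2, every efficient swap for these invariants returns its input with probability $1-n^{-\omega(1)}$ when the records are independent and uniform. Its pure DP budget subject to the invariants is at least $(1-\gamma-o(1))\ln n$. Unconditionally, some efficient swap has budget $\ln(4n)$.*

The proof is in Appendix F. For comparison, the PSA with one stratum and a fixed swap rate has budget $\ln n+O(1)$. For small $\gamma$, the extra two-way tables force nearly that budget on every efficient method.

## 6. Discussion

Tameness can be checked from the list of tables before any data are collected. Examples 2 and 3 show where the boundary lies. A single geographic hierarchy can be crossed with many small demographic tables. Two geographies joined in a cycle through one variable with three categories are already wild.

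The computational obstruction depends on exactness. For any design, linear programming finds a fractional table from the invariants alone. The rounding method of Beck and Fiala (1981) turns it into microdata that miss each invariant count by at most $|\Delta|$. This release has budget zero subject to $c$.

Our results have limits. The constant $K$ and the exponent of the running time in Theorem 2 grow rapidly with the number of demographic cells, so the algorithm is not offered as a practical one. The constant in Theorem 4 depends on the swap. We do not treat edit constraints or classify designs at each individual value of $s$. Finally, conversion compares two formal guarantees, and does not measure what the invariants themselves disclose.

## References

Aden-Ali, I., Sealfon, A., Smith, A., Steinke, T., & Ullman, J. (2026). Node differential privacy via node-stable graph projections. arXiv:2611.33672.

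Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.

Atserias, A., & Kolaitis, P. G. (2021). Structure and complexity of bag consistency. *PODS*.

Bailie, J., Gong, R., & Meng, X.-L. (2025). A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449.

Bailie, J., Gong, R., & Meng, X.-L. (2026). Differential privacy meets invariant statistics: Some conundrums in quantifying trade-offs. arXiv:2504.15246.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Blocki, J., Blum, A., Datta, A., & Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

Borgs, C., Chayes, J., Smith, A., & Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Bun, M., & Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

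Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72.

Cho, Y. H., & Awan, J. (2024). Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

Cook, W., Gerards, A. M. H., Schrijver, A., & Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34.

Dalenius, T., & Reiss, S. P. (1982). Data-swapping: A technique for disclosure control. *Journal of Statistical Planning and Inference*, 6.

Dalvi, N., & Suciu, D. (2007). The dichotomy of conjunctive queries on probabilistic structures. *PODS*.

De Loera, J. A., & Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17.

Dharangutte, P., Gao, J., Gong, R., & Yu, F.-Y. (2023). Integer subspace differential privacy. *AAAI*.

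Dobra, A. (2003). Markov bases for decomposable graphical models. *Bernoulli*, 9.

Donoho, D. L., & Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49.

Dwork, C., McSherry, F., Nissim, K., & Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C., Naor, M., Reingold, O., Rothblum, G. N., & Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.

Garey, M. R., & Johnson, D. S. (1979). *Computers and intractability*. Freeman.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., & Manurangsi, P. (2026). Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283.

Gong, R., & Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. *FODS*.

Hemaspaandra, L. A., Naik, A. V., Ogihara, M., & Selman, A. L. (1996). Computing solutions uniquely collapses the polynomial hierarchy. *SIAM Journal on Computing*, 25.

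Hillar, C. J., & Sullivant, S. (2012). Finite Gröbner bases in infinite dimensional polynomial rings and applications. *Advances in Mathematics*, 229.

Impagliazzo, R., & Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9.

Irving, R. W., & Jerrum, M. R. (1994). Three-dimensional statistical data security problems. *SIAM Journal on Computing*, 23.

Johnson, W. B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26.

Knop, D., Pilipczuk, M., & Wrochna, M. (2020). Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory*, 12.

Lafferty, R., & Roy, A. (2026). A maximum entropy implementation of differential privacy under linear invariants. arXiv:2607.22450.

Lindenstrauss, J. (1964). On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11.

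Reiss, S. P., Post, M. J., & Dalenius, T. (1982). Non-reversible privacy transformations. *PODS*.

Ullman, J., & Vadhan, S. (2020). PCPs and the hardness of generating synthetic data. *Journal of Cryptology*, 33.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

## Appendix A. Other Related Work

Mechanisms for given invariants are developed by Gong and Meng (2020), Dharangutte et al. (2023), Cho and Awan (2024), and Lafferty and Roy (2026). The complexity of private synthetic data that match queries approximately is studied by Dwork et al. (2009), Ullman and Vadhan (2020), and Ghazi et al. (2026).

The closest classification is that of Atserias and Kolaitis (2021). When all variables are large, they show that deciding the consistency of margins takes polynomial time for decomposable designs and is NP-complete otherwise. Reiss et al. (1982) studied the hardness of finding a second data set with the same margins. Neither kind of hardness rules out a private swap. If a universe has one easily found member, a swap may output that member on every input, at budget zero. Theorem 4 needs hardness in both directions, between data sets at constant distance.

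Splitting a model along a margin, and letting only some variables grow, are familiar from the study of Markov bases (Dobra, 2003; Hillar & Sullivant, 2012). The nesting condition in Appendix B is the hierarchical condition of Dalvi and Suciu (2007). Our bound on Graver elements is the treedepth argument found in Knop et al. (2020), and the sensitivity argument follows Cook et al. (1986). Stable projections have been used to extend private graph algorithms (Blocki et al., 2013; Aden-Ali et al., 2026).

Proposition 1 is a distance-preserving version, for every wild design, of the universality theorem of De Loera and Onn (2006). It uses additive secret sharing and the wheel gadget for three-dimensional matching (Garey & Johnson, 1979). The failure of conversion adapts the obstruction of Johnson and Lindenstrauss (1984). It uses linearization in the manner of Lindenstrauss (1964) and an uncertainty inequality in the manner of Donoho and Stark (1989).

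The disjunction of two instances in Theorem 4 is inspired by Hemaspaandra et al. (1996), and the isolation step by Valiant and Vazirani (1986). The first assertion of Theorem 5 applies the known fact that random subset sums are hash functions (Impagliazzo & Naor, 1996; Ajtai, 1996).

## Appendix B. Proof of Theorem 2

Call a randomized map *stable* if its outputs on any two inputs can be coupled so that their distance is always at most a constant times the total distance between the inputs. Compositions of stable maps are stable, since one can couple each stage in turn.

**Lemma 1 (Gluing).** *Let $z_1$, $z_2$, and $y$ be data sets of size $n$ on $V_1$, $V_2$, and $V_1\cup V_2$. Suppose $z_1$ and $z_2$ have the same margin on $M=V_1\cap V_2$. An efficient randomized map, stable with an absolute constant, produces $z$ with $z_{V_i}=z_i$ for $i=1,2$ and*
$$d(z,y)\le d(z_1,y_{V_1})+d(z_2,y_{V_2}).$$

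*Proof.* Order the possible records. Form $k_i\le y$ by keeping, over each cell $f$ of $V_i$, the first $\min(z_i(f),y_{V_i}(f))$ records of $y$. This discards $d(z_i,y_{V_i})$ records.

Let $k=\min(k_1,k_2)$ cellwise, and let $r_i=z_i-k_{V_i}\ge0$. The remainders $r_1$ and $r_2$ have the same margin on $M$. Within each cell of $M$, pair their records by a uniformly random bijection. Let $z$ be $k$ together with the merged pairs. The margins and the distance bound follow.

Adding one record to $y$ or $z_i$ changes $k_i$ by at most two in $\ell_1$. Hence $k$, $r_1$, and $r_2$ are Lipschitz functions of the inputs, and it remains to couple the pairings.

Fix a cell of $M$ and two pairs of remainders there. Put $\delta=\|r_1-r_1'\|_1+\|r_2-r_2'\|_1$. Choose equally many items common to $r_1,r_1'$ and common to $r_2,r_2'$, omitting at most $\delta$ items from each of the four multisets. Pair these common items uniformly.

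Now complete each of the two pairings separately. Add one omitted item from each side as a new pair, and exchange its second item with that of a uniformly chosen pair, possibly itself. Each such step preserves uniformity and changes the table by at most three in $\ell_1$. The two results therefore differ by at most $6\delta$. ∎

Write $g\sqsubseteq w$ if each $g_j$ lies between $0$ and $w_j$. The *Graver elements* of an integer matrix are the $\sqsubseteq$-minimal nonzero integer vectors in its kernel. By repeated subtraction, every integer kernel vector $w$ is a sum of Graver elements $g\sqsubseteq w$.

**Lemma 2.** *Suppose the Graver elements of a matrix have $\ell_1$ norm at most an integer $G\ge1$. After a row with entries in $\{0,\pm1\}$ is added, they have norm at most $2G^2$.*

*Proof.* Decompose a new Graver element into $t$ old ones, as above. The new row takes values in $[-G,G]$ on them. These values sum to zero, and by minimality no proper nonempty subcollection does.

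If $t>1$, order the values by taking a negative one when the running sum is positive, and a positive one otherwise. The first $t$ running sums, starting with zero, are distinct integers in $(-G,G]$. Hence $t\le2G$. ∎

We prove the theorem by induction on $|V|$. In place of (ii) we show $d(R(c(x),y),y)\le C'd(x,y)$, which suffices by the triangle inequality. Discard any table contained in another. This changes neither the universes nor tameness.

**Step 1: Splitting.** Suppose that some subset $M$ of a table, possibly empty, leaves $\Gamma$ disconnected when deleted. Write $V=V_1\cup V_2$, where $V_1$ and $V_2$ are proper subsets, $V_1\cap V_2=M$, and every table lies in one of them.

The design $\{F\cap V_i:F\in\Delta\}$ is tame. Indeed, if $F$ meets every $P$–$Q$ path, then $F\cap V_i$ meets every such path within $V_i$. Its invariants are margins of $c(x)$, so we can repair $y_{V_i}$ by induction. Both results have margin $x_M$, and Lemma 1 joins them with all the required properties.

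**Step 2: Nesting.** Assume now that no such $M$ exists. Let $\Delta(v)$ be the set of tables containing $v$. For large $u$ and $v$, the sets $\Delta(u)$ and $\Delta(v)$ are nested or disjoint.

Otherwise $u$ and $v$ are adjacent, and we can take $P\in\Delta(u)\setminus\Delta(v)$ and $Q\in\Delta(v)\setminus\Delta(u)$. A table $F\ni u,v$ contains neither $P$ nor $Q$, and $\Gamma$ remains connected after $F$ is deleted. So some $P$–$Q$ path avoids $F$, contradicting tameness.

List the large variables as $v_1,\dots,v_k$ with $|\Delta(v_i)|$ nonincreasing. Let $p(i)$ be the largest $j<i$ with $\Delta(v_j)\supseteq\Delta(v_i)$, or $0$ if there is none. Put
$$W_0=S,\qquad W_i=W_{p(i)}\cup\{v_i\}.$$
By nesting, $W_i\setminus S$ consists of all $v_j$ with $j\le i$ and $\Delta(v_j)\supseteq\Delta(v_i)$. For a table $F$, let $i(F)$ be the index of its last large variable, or $0$ if it has none. Then $F\cap L=W_{i(F)}\setminus S$.

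**Step 3: An integer program.** Consider tuples $a=(a_0,\dots,a_k)$ of nonnegative integer contingency tables on $W_0,\dots,W_k$ such that
$$(a_i)_{W_{p(i)}}=a_{p(i)}\quad(i\ge1),\qquad (a_{i(F)})_F=x_F\quad(F\in\Delta).$$
Write these constraints as $Aa=b(x)$. The margins of $x$ are feasible, and every feasible $a_i$ has total $n$.

Let $\bar y=(y_{W_0},\dots,y_{W_k})$, and number the entries of $a$ as $a^{(1)},a^{(2)},\dots$. Minimize
$$\Phi(a;y)=\|a-\bar y\|_1+\sum_{j\ge1}a^{(j)}(n+1)^{-j}.$$
On feasible points, the second term is injective and lies in $[0,1)$. The minimizer is therefore unique and also minimizes the first term. In particular,
$$\sum_id(a_i,y_{W_i})\le(k+1)\,d(x,y).\tag{1}$$

Give each cell of $a_i$ an *address*, consisting of $i$ and the values of the large variables in $W_i$. Addresses form a rooted tree with at most $k+1$ levels, in which the parent is obtained by passing to $W_{p(i)}$. Each constraint belongs to one address and involves only cells at that address and its children. At most $(|V|+|\Delta|)s^{|S|}$ constraints belong to any address.

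**Step 4: Running time.** The cells at an address form a table on $S$, which has at most $(n+1)^{s^{|S|}}$ possible values. Working upward, compute for each address and each value the least cost of its subtree.

A value that violates a margin constraint at its address has infinite cost. Otherwise, for each child variable $v_i$, the tables at the corresponding child addresses must sum to that value. We optimize over these children one at a time, storing the best cost of each partial sum. There are polynomially many addresses and states, and all costs have polynomially many digits.

**Step 5: Stability.** The Graver elements of $[A\mid I]$ have norm at most some $G$ depending only on the design and $s$. To see this, give each column of $I$ the address of its row, and consider the submatrix on the subtree of an address. Deleting the rows at that address leaves zero columns and one separate block for each child. The Graver elements of such a matrix are signed unit vectors or those of a single block. Restore the boundedly many deleted rows with Lemma 2, and induct on the height.

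Let $a$ and $a'$ be the minimizers for $(x,y)$ and $(x',y')$. Put $w=a'-a$ and $e=\bar y'-\bar y$, and decompose $(w,-Aw)$ into Graver elements of $[A\mid I]$.

Discard the summands that are nonzero on the columns of $I$. There are at most $\|Aw\|_1$ of them. Then, for each entry $j$, discard $|e^{(j)}|$ further summands that are nonzero there, or all of them if fewer remain.

Suppose a summand $(g,0)$ survives. Then $a+g$ is feasible for $x$, and $a'-g$ is feasible for $x'$. Wherever $g^{(j)}\ne0$ we have $|w^{(j)}|\ge|g^{(j)}|+|e^{(j)}|$, so
$$g\sqsubseteq w-e=(a'-\bar y')-(a-\bar y).$$
Convexity of the absolute value gives
$$\Phi(a+g;y)+\Phi(a'-g;y')\le\Phi(a;y)+\Phi(a';y'),$$
which contradicts uniqueness. So no summand survives, and
$$\|a'-a\|_1\le G(\|Aw\|_1+\|e\|_1)\le2G\big[|\Delta|\,d(x,x')+(k+1)\,d(y,y')\big].$$

**Step 6: Assembly.** Glue $a_0,a_1,\dots,a_k$ in order by Lemma 1, guided by the corresponding margins of $y$. At stage $i$ the overlap is $W_{p(i)}$, where both sides have margin $a_{p(i)}$. The result has invariants $c(x)$ and is stable. By (1), it lies within $(k+1)d(x,y)$ of $y$. ∎

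## Appendix C. Proof of Proposition 1

Let $u,v,P,Q$ be as in Definition 3. Choose a minimal family $\pi_1,\dots,\pi_r$ of $P$–$Q$ paths such that every table containing $u$ and $v$ avoids at least one of them. By minimality, for each $j$ some table $F_j\ni u,v$ avoids $\pi_j$ and meets all the other paths. Hence $1\le r\le|\Delta|$, and no path contains $u$ or $v$. Set $\lambda=2\cdot3^r$.

**Step 1: Reduction to three variables.** For $\sigma\in\mathbb Z_3^r$, let $\langle\tau,\eta,\sigma\rangle$ be the record with $u=\tau$, $v=\eta$, and each other variable $w$ equal to $(\sigma_j:w\in\pi_j)$. These tuples are the categories of $w$, so a variable on no path has one category.

A *core* is a set of triples $(\tau,\eta,t)$ with *colors* $t\in\mathbb Z_3$, such that no pair $(\tau,\eta)$ repeats and each $\eta$ carries at most two colors. Its *expansion* replaces each triple by the $3^{r-1}$ records $\langle\tau,\eta,\sigma\rangle$ with $\sum_j\sigma_j=t$.

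*Claim.* The universe of an expansion consists exactly of the expansions of cores with the same three two-way margins.

A table containing $u$ and $v$ avoids some $\pi_j$. Its margin is then a function of the counts of $(\tau,\eta,\sigma_{-j})$, where $\sigma_{-j}$ omits coordinate $j$. These counts depend only on the core's $(\tau,\eta)$ margin. Any other table's margin is a function of the counts of $(\tau,\sigma)$ or of $(\eta,\sigma)$, which depend only on the other two margins of the core. This proves one inclusion.

Conversely, let $z$ have the invariants of an expansion. Consecutive variables on $\pi_j$ share a table, so they agree on $\sigma_j$ in every record of $z$. Thus every record has the form $\langle\tau,\eta,\sigma\rangle$. The tables $P$, $Q$, and $F_j$ fix the counts of $(\tau,\sigma)$, $(\eta,\sigma)$, and $(\tau,\eta,\sigma_{-j})$, respectively.

So $z$ uses the same pairs $(\tau,\eta)$ as the core. The vectors $\sigma$ that occur with a given pair include exactly one point on every axis-parallel line of $\mathbb Z_3^r$, and their coordinate sums take at most two values.

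These sums are in fact all equal. For $r=1$ this is trivial. Otherwise, fix all coordinates except $j$ and $r$, where $j<r$. The resulting plane contains three of the points, and both free coordinates run through $\mathbb Z_3$. The three sums therefore add to zero, so they are all equal or all distinct. Only two values are available, so they are equal. Varying $\sigma_1,\dots,\sigma_{r-1}$ one at a time shows that all $3^{r-1}$ points have the same sum.

Hence $z$ is the expansion of a core with the same margins, which proves the claim.

**Step 2: Encoding the equations.** Give column $j$ of $B$ a cyclic list of $g_j$ occurrences $l$, in which row $i$ appears $|B_{ij}|$ times. Each occurrence has two categories $\tau=(j,l,\pm)$. If occurrence $l$ refers to row $i$, attach them to categories of $v$ by
$$\eta_0(j,l,\pm)=(0,j,l),\qquad \eta_1(j,l,-)=\eta_1(j,l+1,+)=(1,j,l),$$
$$\eta_2(j,l,\pm)=(2,i,\pm\operatorname{sign}B_{ij}).$$
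Given $\xi$, assign the states $t(j,l,+)=\xi_j$ and $t(j,l,-)=1-\xi_j$. Let $x(\xi)$ be the expansion of the core
$$\{(\tau,\ \eta_a(\tau),\ a+t(\tau)):\ a=0,1,2,\ \text{all }\tau\}.$$

The pairs $(\tau,\eta)$ do not depend on $\xi$, and each $\tau$ carries each color once. A category $\eta$ of type $a$ carries only the colors $a$ and $a+1$. The count of the latter is the sum of the states attached to $\eta$. This sum is $1$ for types $0$ and $1$. For $(2,i,\pm)$ it is $\pm(B\xi)_i$ plus a constant. The margins of the core therefore depend only on $B\xi$.

Conversely, take any core with these margins. Its color at $(\tau,\eta_a(\tau))$ is $a+t_a$ for some $t_a\in\{0,1\}$. The three colors of $\tau$ are distinct, so $t_0+t_1+t_2\equiv0\pmod 3$, and $\tau$ has a single state. Types $0$ and $1$ force the states to come from some $\xi'$, and type $2$ forces $B\xi'=B\xi$.

Column $j$ contributes $\lambda g_j$ records, all of which change when $\xi_j$ does. This gives the formulas for $n$ and $d$. The variables $u$ and $v$ have at most $4\sum_jg_j\le n$ categories, and the others have at most $3^r\le\min(s,n)$. The construction and its inverse take polynomial time. ∎

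## Appendix D. Proof of Theorem 3

**Chaining.** Suppose $K$ satisfies (c). Apply Proposition 1 to the rows $\xi_i-\xi_{i+1}$, $1\le i<q$, with $q$ so large that $n>(K+1)\lambda$. The all-zeros and all-ones vectors give a universe $\{x(\mathbf 0),x(\mathbf 1)\}$.

For $e=(1,0,\dots,0)$, the data set $x(e)$ is alone in its universe, so every swap fixes it. It lies at distance $\lambda$ from $x(\mathbf 0)$ and $n-\lambda$ from $x(\mathbf 1)$.

Let $T'(z)$ equal one with probability $\frac12e^{-\varepsilon'd(z,x(\mathbf 1))}$, and zero otherwise. This mechanism is ordinary $\varepsilon'$-DP; for the output zero, use $2-e^{-t}\le e^t$. Comparing $T'\circ T$ on $x(\mathbf 0)$ and $x(e)$ gives
$$\Pr[T(x(\mathbf 0))=x(\mathbf 1)]\le e^{-\varepsilon'[n-(K+1)\lambda]}.$$
Since $\varepsilon'$ is arbitrary, $T$ fixes $x(\mathbf 0)$. By symmetry it fixes $x(\mathbf 1)$. Its budget is then infinite, a contradiction.

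**Conversion.** Suppose $K$ satisfies (b). Let $m\ge4$ be a power of four, and let $H$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=mI$.

Put $B_0=H-\sqrt m\,I$ and $E=\ker B_0$. Then $\dim E=m/2$, and the columns of $B_0$ have $\ell_1$ norms in $[m,2m]$. For $w\in E$,
$$\|w\|_2^2=m^{-1/2}w^{\mathsf T}Hw\le m^{-1/2}\|w\|_1^2.\tag{2}$$

Apply Proposition 1 to the matrix with $2N$ copies of each column of $B_0$. For $x=x(\xi)$, let $w_i(x)$ be the number of copies of column $i$ on which $\xi$ equals one, minus $N$. The data sets $x(\xi)$ with $w(x(\xi))\in E$ form a universe $\mathcal D$.

Define $T(x)\sim\mathcal N(w(x),N^2I)$ on $\mathcal D$, and let $T$ be constant elsewhere. By (2), we have $d(x,x')\ge\lambda m^{5/4}\|w(x)-w(x')\|_2$ on $\mathcal D$. Hence $T$ is $\rho$-zCDP subject to $c$ with
$$\rho=\big(\sqrt2\,N\lambda m^{5/4}\big)^{-1}.$$

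Take the extension provided by (b). For $w\in\{-N,\dots,N\}^m$, consider the data set that uses the first $N+w_i$ copies of each column $i$. Let $f_w$ be the square root of the extension's output density there, with respect to a common dominating measure.

Adjacent points $w,w'$ give data sets within distance $2\lambda m$. The quantity $\|f_w-f_{w'}\|_{L^2}^2$ is at most the Kullback–Leibler divergence, so
$$\|f_w-f_{w'}\|_{L^2}\le2\lambda mK\rho.$$
Define $\Psi_N(w)=2\int t\,f_w(t)f_0(t)\in\mathbb R^m$. The functions $t_if_0(t)/N$ are orthonormal. By Bessel's inequality, adjacent points satisfy
$$\|\Psi_N(w)-\Psi_N(w')\|_2\le\ell:=2\sqrt2\,Km^{-1/4}.$$
For $w\in E$ both densities are Gaussian, and $\Psi_N(w)=w\exp(-\|w\|_2^2/(8N^2))$.

Let $N\to\infty$ along a subsequence on which $\Psi_N$ converges pointwise. The limit $\Psi:\mathbb Z^m\to\mathbb R^m$ is $\ell$-Lipschitz from $\ell_1$ to $\ell_2$. It is the identity on the lattice $\Lambda=E\cap\mathbb Z^m$, which spans $E$.

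Every abelian group has a translation-invariant mean on its bounded functions. Applied coordinatewise, a mean sends a function into the closed convex hull of its range. Define
$$\bar\Psi(w)=\operatorname*{mean}_{z\in\Lambda}\,[\Psi(w+z)-z],\qquad U(w')=\operatorname*{mean}_{w\in\mathbb Z^m}\,[\bar\Psi(w+w')-\bar\Psi(w)].$$
The first bracket is bounded by $\ell\|w\|_1$. The map $\bar\Psi$ is $\ell$-Lipschitz and satisfies $\bar\Psi(w+z)=\bar\Psi(w)+z$ for $z\in\Lambda$. By invariance, $U$ is additive. It therefore extends to a linear map that is the identity on $E$ and satisfies $\|Ue_i\|_2\le\ell$ for each unit vector $e_i$.

If $\Pi$ is the orthogonal projection onto $E$, then
$$\frac m2=\operatorname{tr}(U\Pi)=\operatorname{tr}(\Pi U)=\sum_i\langle\Pi e_i,Ue_i\rangle\le m\ell.$$
Thus $K\ge m^{1/4}/(4\sqrt2)$ for arbitrarily large $m$, a contradiction. ∎

## Appendix E. Proof of Theorem 4

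Call a $k$-partite graph with parts of size $N$ *unique* if it has exactly one $k$-clique.

**Lemma 3.** *Under Assumption 1, for every $a\ge1$ there is a $k$ with the following property. For infinitely many $N$, there is a distribution on unique graphs under which every circuit of size $N^a$ finds the clique with probability at most $N^{-a}$.*

*Proof.* Suppose not, and fix any $k$ and a large $N$. Apply the negation repeatedly to the uniform distribution on the unique graphs not yet solved. There are at most $2^{k^2N^2}$ graphs, so $O(k^2N^{a+2})$ circuits solve them all. Running these circuits and checking their answers takes size at most $N^{2a+6}$.

Now take any $k$-partite graph with a $k$-clique, and thin its parts in turn. For each part, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$, and keep each vertex independently with probability $2^{-j}$.

Suppose $t\ge1$ vertices of the current part lie in a $k$-clique with the vertices isolated so far. When $2t\le2^j<4t$, exactly one of them survives with probability at least $1/8$. The thinned graph is therefore unique with probability $\Omega_k((\log N)^{-k})$.

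Repeat the thinning $O_k(N^2\log^kN)$ times. By a union bound, one choice of the random bits works for every graph with a $k$-clique. The clique problem reduces to its $k$-partite version by taking $k$ copies of the vertex set. We obtain circuits of size $O(N^{2a+9})$ for every $k$, contradicting Assumption 1. ∎

**The universe.** For a unique graph, introduce a binary switch $t$, a variable $\xi_z$ for each vertex, and a variable $\xi_e$ for each edge. For every part $Z$, and every vertex $z$ outside $Z$, impose
$$\sum_{z'\in Z}\xi_{z'}=t,\qquad \sum_{e\text{ joining }z\text{ to }Z}\xi_e=\xi_z.$$
If $t=0$, all variables vanish. If $t=1$, one vertex is selected in each part, along with an edge between each two selected vertices. The only such solution is the indicator of the clique.

Let $l=\lceil3/\gamma\rceil$ and $m=N^l$. Take unique graphs $G_i^0,G_i^1$ for $i\le m$, impose these equations for each graph, and add $t_i^0+t_i^1=1$. The solutions are indexed by $\beta\in\{0,1\}^m$, where $\beta_i$ says which graph of pair $i$ is switched on.

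Proposition 1 turns the solutions into a universe $\{x_\beta\}$. For large $N$ we have $m\le n\le N^{l+3}$, so $m\ge n^{1-\gamma}$. The columns of switches, vertices, and edges have norms $k+1$, $k$, and $2$. The distance formula therefore holds with $\kappa=2\lambda(2k^2+1)$.

**The swap returns its input.** By Markov's inequality, we can stop $T$ after a number of steps polynomial in $N$ so that it finishes except with probability $N^{-l-4}$. Choose $a\ge2l+4$ so large that, for large $N$, circuits of size $N^a$ can build $x_\beta$, run the stopped swap, and decode its output. Because $n\le N^{l+3}$, this exponent can be chosen independently of $k$.

Take $k$, a large $N$, and the distribution from Lemma 3. Draw all $2m$ graphs independently from this distribution, and draw $\beta$ uniformly.

Fix $i$. Condition on $\beta$, the random bits of $T$, and every graph except $G_i^{1-\beta_i}$. Building $x_\beta$ requires that last graph but not its clique, and everything else can be wired into a circuit. If the output differs from $x_\beta$ in bit $i$, it reveals that clique. This event therefore has probability at most $N^{-a}$, and so
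$$\Pr[T(x_\beta)\ne x_\beta]\le mN^{-a}+N^{-l-4}\le N^{-l-3}.$$
Some choice of the graphs satisfies the same bound, which is at most $1/n$.

**The budgets.** Averaging over the edges of the cube gives two data sets $x,x'$ at distance $\kappa$ whose probabilities of being changed sum to at most $2/n$. Then
$$\mathsf P_x(\{x\})\ge1-2/n,\qquad \mathsf P_{x'}(\{x\})\le2/n.$$
Hence $\kappa\varepsilon\ge\ln(n/2-1)$. Applying data processing to the same event,
$$\kappa^2\rho^2\ge\mathrm{KL}(\mathsf P_x\|\mathsf P_{x'})\ge(1-2/n)\ln(n/2)-\ln2.\qquad∎$$

## Appendix F. Proof of Theorem 5

**The swap returns its input.** Given $A$ as in Assumption 2, use the binary digits of its $j$th column as attributes of record $j$, and add fresh random bits to reach $h$ attributes. Draw the regions $\xi\in\{0,1\}^n$ uniformly. The records are then independent and uniform. Their attribute vectors are distinct except with probability at most $n^22^{-h}$.

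When they are distinct, the swap's output amounts to a new vector of regions $\xi'$. The two-way tables force $A\xi'=A\xi$ over the integers. If $\xi'\ne\xi$, then $\xi'-\xi$ solves the problem in Assumption 2. If this had probability at least $n^{-a}$ for infinitely many $n$, stopping the swap after polynomially many steps would contradict that assumption.

**The lower bound.** Call $\xi$ *good* if the swap returns it with probability at least $1/2$. For large $n$, we can fix distinct attribute vectors for which at least half of all $\xi$ are good. The vectors $\xi$ fall into at most $J=(n+1)^{h+1}$ universes.

Let $\varepsilon$ be a finite budget of the swap, and put $\theta=1/(1+e^\varepsilon)\le1/2$. Choose $\theta_0$ with $2\theta_0(1-\theta_0)=\theta$. Draw $\xi_0$ uniformly, and obtain $\xi$ and $\xi'$ independently from it by flipping each bit with probability $\theta_0$. Let $\mathcal E$ be the event that both are good and lie in the same universe. By the Cauchy–Schwarz inequality,
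$$\Pr(\mathcal E)\ge\frac1J\,\mathbb E\big[\Pr(\xi\text{ good}\mid\xi_0)^2\big]\ge\frac1{4J}.$$

Given $\xi$, each value $\xi'$ has probability $(1-\theta)^ne^{-\varepsilon d(\xi,\xi')}$. If $\xi'$ is good and lies in the universe of $\xi$, then DP gives $e^{-\varepsilon d(\xi,\xi')}\le2\mathsf P_\xi(\xi')$. Summing over such $\xi'$ yields $\Pr(\mathcal E)\le2(1-\theta)^n$.

Hence $\theta n\le\ln(8J)$, and
$$e^\varepsilon\ge\frac{n}{\ln8+(h+1)\ln(n+1)}-1=n^{1-\gamma-o(1)}.$$

**The upper bound.** For $n\ge2$, flip each region independently with probability $1/n$, and call the resulting distribution $\mathsf Q_x$. Release the result if it has the right invariants, and release $x$ otherwise.

Since $\mathsf Q_x(x)\ge1/4$, we have $\mathsf Q_x\le\mathsf P_x\le4\mathsf Q_x$ on $\mathcal D(x)$. Two data sets in one universe can be ordered so that they have the same attributes and differ in exactly $d(x,x')$ regions. Thus $\mathsf Q_x\le n^{d(x,x')}\mathsf Q_{x'}$, and the budget is at most $\ln(4n)$. ∎
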